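# Sharp Gaussian approximations in total variation for needlet U-statistics on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rate of Gaussian approximation for the needlet Sobolev statistics of Bourguin, Durastanti, Marinucci and Peccati. For a uniform sample of size $n$ on $\mathbb S^q$, Poisson or i.i.d., and any set of resolution levels with extremes $j_-$ and $j_+$, the total variation distance to the Gaussian law has exact order $\min(1,B^{-qj_-/2}+B^{qj_+/2}/n)$. The constants do not depend on the number of levels. The upper bound extends to positive Hölder densities. For densities that are only bounded above and below, the first term is multiplied by the square root of the number of levels, and this factor is optimal.

## 1. Introduction and Overview

### 1.1 Motivations

This paper is concerned with the accuracy of the Gaussian approximation for Sobolev tests of uniformity built on spherical needlets. These tests were proposed by Bourguin, Durastanti, Marinucci and Peccati [4], and they use one quadratic $U$-statistic for each resolution level $j$. Take a uniform Poisson sample of mean size $n$ and a fixed number of non-adjacent levels, with smallest element $j_-$ and largest element $j_+$. Theorem 1.2 of [4] bounds the smooth distance $d_2$ to the Gaussian law by a multiple of
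$$B^{qj_+/2}n^{-1/2}+B^{-qj_-/2}+n^{-1/2}.\tag{1.1}$$
Their Theorem 1.4 covers i.i.d. samples, with an additional term $n^{-1/4}$.

Several later works bear on this estimate. Bourguin and Durastanti [3] obtained Wasserstein bounds at a single level for Besov densities, still with $B^{qj}=o(n)$. General fourth moment and contraction bounds are due to Döbler and Peccati [9, 10, 11], Döbler, Vidotto and Zheng [12], and Döbler [8]. Under uniformity they allow one to replace the first term of (1.1) by $B^{qj_+/2}/n$, in the Wasserstein and Kolmogorov distances for one level and in smooth distances for a fixed number of levels. We do not claim that improvement as new. The resulting range $B^{qj}=o(n^2)$ is also familiar from small bandwidth asymptotics [5]. Imai and Koike [14] reach it, up to logarithms, in growing dimension. Their bounds hold over rectangles and involve fourth roots of fourth-moment quantities.

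We shall instead control all Borel sets, at the optimal rate, for any number of possibly adjacent levels, under alternatives as well as under uniformity. Thus the size and the power of *every* test based on these statistics can be computed in a Gaussian model, with a uniform error. To our knowledge, no total variation bound was available for these vectors.

Our arguments use several known ideas. Stein's method with the Laplacian of a manifold gives one-dimensional total variation bounds in Meckes [15]. Splitting off a smooth component of the sampling law and integrating by parts on it is used in [2, 18]; see also [13] for related regularity results. Lower bounds through the third cumulant appear in [17] and, on the Poisson space, in [1]. The main new step is to replace the coordinates by Gaussian ones in order of frequency, so that the errors form geometric series.

### 1.2 Sampling and probability distances

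Fix $q\ge2$, and let $\mu$ be the uniform probability on $\mathbb S^q$. Let $f$ be a measurable probability density with respect to $\mu$, with
$$0<m\le f\le M<\infty .$$
Unless stated otherwise, the sample $\mathcal X$ is a Poisson process with intensity $nf\mu$, where $n\ge3$. The parameter $n$ is called $R_t$ in [4]. We write $\|\cdot\|_2$ for the norm of $L^2(\mu)$ or $L^2(\mathbb P)$. Constants $c,C>0$ depend only on $q,m,M$ and on the needlet parameters $B,b$ introduced below.

For random vectors in $\mathbb R^p$, put $d_{TV}(X,Y)=\sup_A|\mathbb P(X\in A)-\mathbb P(Y\in A)|$, where $A$ ranges over Borel sets. The Wasserstein distance $d_W$ is the supremum of $|\mathbb E\psi(X)-\mathbb E\psi(Y)|$ over 1-Lipschitz functions $\psi$. The distance $d_2$ is obtained by requiring also $\|\mathrm{Hess}\,\psi\|_{op}\le1$. For $p=1$, $d_K$ is the Kolmogorov distance.

Let $\mathcal T_p$ be the class of smooth functions on $\mathbb R^p$, with bounded derivatives of all positive orders, which are either $[0,1]$-valued or $p^{-1/2}$-Lipschitz. By mollification,
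$$\rho_p(X,Y):=\sup_{\psi\in\mathcal T_p}|\mathbb E\psi(X)-\mathbb E\psi(Y)|=\max\{d_{TV}(X,Y),\,p^{-1/2}d_W(X,Y)\}.$$
The letter $Z$ denotes a standard Gaussian vector, independent of everything else.

### 1.3 Spherical needlets

Let $P_\ell(x,y)$ be the kernel of the projection of $L^2(\mu)$ onto the spherical harmonics of degree $\ell$. On this space $-\Delta$ acts as $e_\ell=\ell(\ell+q-1)$, and
$$|P_\ell(x,y)|\le P_\ell(x,x)=d_\ell\sim 2\ell^{q-1}/(q-1)!.$$
A *multiplier* is a finitely supported real sequence $(h(\ell))_{\ell\ge1}$. We identify it with the kernel $h(x,y)=\sum_\ell h(\ell)P_\ell(x,y)$ and write $h*\varphi=\int h(\cdot,y)\varphi(y)\mu(dy)$. Multipliers are multiplied as sequences, and $\nabla h$ is the gradient of the kernel in its first variable.

Fix $B>1$ and a smooth real function $b$, supported in $[B^{-1},B]$, such that $\sum_{j\ge0}b^2(s/B^j)=1$ for $s\ge1$. In particular $b^2(1)=1$. Put
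$$b_j(\ell)=b(\ell/B^j),\qquad K_j=b_j^2,\qquad D_j=B^{qj}.$$
If $\psi_{jk}$ are the needlets associated with $b$, then $\sum_k\psi_{jk}(x)\psi_{jk}(y)$ is a constant multiple of $K_j(x,y)$; see [4]. The statistics of Theorem 1.2 in [4] are therefore
$$U_j=\sum_{(x,y)\in\mathcal X^2_{\ne}}K_j(x,y),\qquad \widetilde U_j=\frac{U_j-\mathbb EU_j}{\sqrt{\operatorname{Var}U_j}} .$$

We use three standard facts. First, for smooth $g$ supported in $[B^{-1},B]$, convergence of Riemann sums gives
$$D_j^{-1}\sum_\ell g(\ell/B^j)d_\ell\longrightarrow\frac2{(q-1)!}\int g(s)s^{q-1}ds .\tag{1.2}$$
Second, by the localization estimate ([16], [7, Section 2.6]),
$$\Big|\sum_\ell g(\ell/B^j)P_\ell(x,y)\Big|\le \frac{C_gD_j}{(1+B^j\operatorname{dist}(x,y))^{q+1}},\tag{1.3}$$
where $C_g$ depends only on $q$, $B$ and bounds on finitely many derivatives of $g$. In particular these kernels are bounded in $L^1(\mu(dy))$, uniformly in $j$ and $x$. Third, a spherical polynomial $Q$ of degree at most $t$ satisfies Bernstein's inequality $\|\nabla Q\|_\infty\le t\|Q\|_\infty$, as one sees by restricting it to great circles.

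### 1.4 Statement of the main results

#### 1.4.1 Poissonized case

Let $j_0\ge3$ be a sufficiently large integer, depending only on $q,B,b$. Let $J$ be any nonempty finite set of integers $j\ge j_0$, and put
$$d=|J|,\qquad j_-=\min J,\qquad j_+=\max J,\qquad \varepsilon_J=B^{-qj_-/2}+\frac{B^{qj_+/2}}n .$$
We write $\widetilde U_J=(\widetilde U_j)_{j\in J}$, and $Z_J$ for a centred Gaussian vector with the same covariance matrix. This matrix is the identity when $f\equiv1$ and no two levels are adjacent.

Let $\mathcal E_f(t)$ be the distance in $L^\infty(\mu)$ from $f$ to the polynomials of degree at most $t$, and define
$$\kappa_J(f)=\Big(1+\sum_{j\in J}\mathcal E_f(B^{j-3})^2\Big)^{1/2}.$$

**Theorem 1.1.** *For all $n$, $J$ and $f$ as above,*
$$d_{TV}(\widetilde U_J,Z_J)+d^{-1/2}d_W(\widetilde U_J,Z_J)\le C\Big(\kappa_J(f)\,B^{-qj_-/2}+\frac{B^{qj_+/2}}n\Big),$$
*where $C$ depends only on $q,B,b,m,M$.*

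**Remark 1.1.** One has $\kappa_J(1)=1$, and always $\kappa_J(f)\le\sqrt{1+M^2d}$. If $f$ is Hölder continuous with exponent $s\in(0,1]$, Jackson's theorem [7, Chapter 4] gives $\mathcal E_f(t)=O(t^{-s})$. Hence $\kappa_J(f)$ is bounded uniformly in $J$ and over each Hölder ball.

Our second result shows that the rate is exact under the null hypothesis.

**Theorem 1.2.** *Let $f\equiv1$. For all $n$ and $J$,*
$$c\min(1,\varepsilon_J)\le d_{TV}(\widetilde U_J,Z_J)\le C\min(1,\varepsilon_J).$$
*The lower bound also holds for $d_2$, for $d_W$ and, when $d=1$, for $d_K$. For a fixed number of non-adjacent levels, $\widetilde U_J$ converges in law to $Z$ if and only if $j_-\to\infty$ and $B^{qj_+}/n^2\to0$.*

**Remark 1.2.** The bound (1.1) is never smaller than $n^{-1/4}$, and it gives no information when $B^{qj}$ is of order $n$. That is exactly where the true error attains its smallest order, $n^{-1/2}$. For $0<\delta<1$, one may also take all the levels with $n^\delta\le B^{qj}\le n^{2-\delta}$. Their number is of order $\log n$, and their joint law is at total variation distance of exact order $n^{-\delta/2}$ from the Gaussian.

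Over the whole class $m\le f\le M$, the factor $\sqrt d$ in Remark 1.1 cannot be improved.

**Theorem 1.3.** *There is $c=c(q,B,b)>0$ with the following property. Whenever $j\ge j_0$ and $2\le d\le cB^{qj}$, there exist a density $\frac12\le f\le\frac32$ and a set $J$ of $d$ levels with $j_-=j$ such that*
$$\liminf_{n\to\infty}d_{TV}(\widetilde U_J,Z_J)\ge c\sqrt d\,B^{-qj/2}.$$

#### 1.4.2 I.i.d. observations

No additional error arises when the sample size is fixed.

**Theorem 1.4.** *Theorems 1.1 and 1.2 hold as stated when $\mathcal X$ consists of $n\ge3$ independent points with density $f$.*

The localized variance statistics of [4, Theorem 1.1] are not considered here.

### 1.5 Plan of the paper

Theorems 1.1 and 1.2 are proved in Sections 2 and 3, in a model which also yields Theorem 1.4. Section 4 contains the proof of Theorem 1.3. Section 5 gathers the auxiliary results: moment bounds, two Gaussian approximation estimates, and inequalities for needlet kernels.

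## 2. Proof of Theorem 1.1

We split the sample into a uniform part and a remainder. Given the remainder, the terms involving uniform points are close to a Gaussian vector in total variation. Convolution with this Gaussian then smooths the test functions, so that a weaker approximation suffices for the other terms.

Put $\varepsilon_k=D_k^{-1/2}+D_k^{1/2}/n$, and note that $\varepsilon_k\ge2n^{-1/2}$.

### 2.1 A common model

Fix an integer $N\ge n$. Let $\xi_a=(X_a,I^0_a,I^1_a)$, $1\le a\le N$, be i.i.d. with the following law $\pi$:

- with probability $mn/N$, $(I^0_a,I^1_a)=(1,0)$ and $X_a$ is uniform;
- with probability $(1-m)n/N$, $(I^0_a,I^1_a)=(0,1)$ and $X_a$ has density $(f-m)/(1-m)$;
- otherwise, $(I^0_a,I^1_a)=(0,0)$ and $X_a$ is a fixed point of the sphere.

The sample consists of the $X_a$ with $I^0_a+I^1_a=1$. For $N=n$ it is the i.i.d. sample. As $N\to\infty$, its size converges in total variation to a Poisson variable and has bounded moments of every order. Hence $\widetilde U_J$ converges in law to its Poisson version, and so does its covariance matrix. Expectations of Lipschitz test functions therefore converge. It is thus enough to prove our estimates in this model, uniformly in $N$.

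Put $\nu=N\pi$ and $n_r=N(N-1)\cdots(N-r+1)(n/N)^r$. Then $cn^r\le n_r\le n^r$ for $r\le3$. For a multiplier $h$, define
$$W(h)=\sum_{a\ne a'}I^0_a(I^0_{a'}+2I^1_{a'})h(X_a,X_{a'}),$$
and let $V(h)$ be $\sum_{a\ne a'}I^1_aI^1_{a'}h(X_a,X_{a'})$ minus its mean. Let $\mathcal F$ be generated by all the labels and by the $X_a$ with $I_a^0=0$. Then $V(h)$ is $\mathcal F$-measurable, $\mathbb E[W(h)\mid\mathcal F]=0$, and
$$U_j-\mathbb EU_j=W(K_j)+V(K_j).$$

Let $N_0=\sum_aI^0_a$. Given $\mathcal F$, the variables $W(P_\ell)$ are orthogonal, with variances
$$2N_0(N_0-1)d_\ell+4N_0\sum_{a,a'}I^1_aI^1_{a'}P_\ell(X_a,X_{a'}).$$
Taking expectations gives
$$\mathbb E[W(h)W(h')]=\sum_\ell w_\ell h(\ell)h'(\ell),\qquad w_\ell=2m(2-m)n_2d_\ell+4mn_3\|P_\ell*f\|_2^2 .\tag{2.1}$$

### 2.2 Decorrelating the levels

We now write $\widetilde U_J$ as a linear image of a vector whose $W$-part is orthonormal. To keep the multipliers smooth, we add auxiliary Gaussian variables through plane rotations, like those underlying the local bases of Coifman and Meyer [6].

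Define $\bar b_k=b_{k+1}$ on $[B^k,B^{k+1})$, $\bar b_k=-b_{k-1}$ on $[B^{k-1},B^k)$, and $\bar b_k=0$ elsewhere. At each $\ell\in[B^k,B^{k+1})$, the vectors $(b_k,\bar b_k)$ and $(b_{k+1},\bar b_{k+1})$ form an orthonormal basis of $\mathbb R^2$, and the corresponding vectors at all other levels vanish. Hence
$$b_kb_{k'}+\bar b_k\bar b_{k'}=\delta_{kk'}\ \text{ on }\{b_k\ne0\},\qquad\sum_kb_k^2=1,\qquad\sum_kb_k\bar b_k=0.\tag{2.2}$$

For each $k$ within distance 1 of $J$, choose an orthonormal basis of $\operatorname{span}\{b_kb_j^2:|j-k|\le1\}$ for the inner product (2.1). List all these multipliers as $u_1,\dots,u_p$, with levels $k_1\le\dots\le k_p$. Each level occurs at most three times, so $p\le9d$. Summing two geometric series gives
$$\sum_{i=1}^p\varepsilon_{k_i}^{\,s}\le C\varepsilon_J^{\,s}\qquad\text{for }s\in\{\tfrac13,\tfrac12,1\}.\tag{2.3}$$
Let $\gamma_\ell$, $1\le\ell\le B^{j_++2}$, be i.i.d. standard Gaussian variables, independent of the $\xi_a$. Put
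$$h_i=b_{k_i}u_i,\qquad W_i=W(h_i)+\sum_\ell\sqrt{w_\ell}\,\bar b_{k_i}(\ell)u_i(\ell)\gamma_\ell,\qquad V_i=V(h_i),$$
and write $\mathbf W=(W_i)_{i\le p}$, $\mathbf V=(V_i)_{i\le p}$. By (2.1) and (2.2), $\mathbb E[W_iW_r]=\delta_{ir}$.

For $j\in J$, expand $b_kb_j^2=\sum_{i:k_i=k}\theta_{ji}u_i$. The last two identities in (2.2) give $\sum_i\theta_{ji}W_i=W(K_j)$ and $\sum_i\theta_{ji}V_i=V(K_j)$. Thus
$$\widetilde U_J=\Theta(\mathbf W+\mathbf V),\qquad\Theta_{ji}=\theta_{ji}/\sqrt{\operatorname{Var}U_j}.\tag{2.4}$$
The matrix $\Theta\Theta^{\top}$ is the covariance matrix of the variables $W(K_j)/\sqrt{\operatorname{Var}U_j}$. It is tridiagonal with entries in $[-1,1]$, so $\|\Theta\|_{op}^2\le3$.

Call a multiplier $h$ *admissible at level $k$* if
$$h(\ell)=\frac{g(\ell/B^k)}{n\sqrt{D_k}}\quad\text{and}\quad\|h*f\|_2\le Cn^{-3/2},$$
where $g$ is smooth and supported in $[B^{-1},B]$, and $\|g^{(r)}\|_\infty\le C_r$ for each $r\ge0$, with $C_r$ depending only on $r,q,B,b,m,M$.

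Each $h_i$ is admissible at level $k=k_i$. Indeed, $u_i=g(\cdot/B^k)/(n\sqrt{D_k})$, where $g$ lies in the fixed space spanned by the three functions $b(s)b^2(B^rs)$, $|r|\le1$. By (2.1),
$$1\ge cD_k^{-1}\sum_\ell g^2(\ell/B^k)d_\ell+cn^3\|u_i*f\|_2^2 .$$
By (1.2), the first quadratic form converges on this finite-dimensional space to a positive definite one. So $g$ stays in a bounded set when $j_0$ is large. Moreover $\|h_i*f\|_2\le\|u_i*f\|_2\le Cn^{-3/2}$.

### 2.3 The uniform part

Given $\mathcal F$, the uniform points and the variables $y_\ell=\gamma_\ell/\ell$ are independent coordinates on a product of spheres and Gaussian lines. The associated generator is
$$L=\sum_{a:I^0_a=1}\Delta_a+\sum_\ell\big(\partial_{y_\ell}^2-\ell^2y_\ell\partial_{y_\ell}\big).$$
Put $\lambda_i=B^{k_i}$. The variable $W_i$ is a sum of eigenfunctions of $-L$, with eigenvalues $e_\ell$, $2e_\ell$ or $\ell^2$, where $\lambda_i/B<\ell<B\lambda_i$. Therefore $G_i=-L^{-1}W_i$ satisfies
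$$\tau_i:=\lambda_i^2\,\mathbb E|\nabla G_i|^2=\lambda_i^2\,\mathbb E[G_iW_i]\le B^2 .$$
The multiplier $h_i^\circ(\ell)=\lambda_i^2h_i(\ell)/e_\ell$ is again admissible, and the gradients in $X_a$ are
$$\begin{aligned}
\lambda_i\nabla_aG_i&=\lambda_i^{-1}I^0_a\sum_{a'\ne a}(I^0_{a'}+2I^1_{a'})\nabla h_i^\circ(X_a,X_{a'}),\\
\lambda_i^{-1}\nabla_aW_i&=\lambda_i^{-1}I^0_a\sum_{a'\ne a}(2I^0_{a'}+2I^1_{a'})\nabla h_i(X_a,X_{a'}).
\end{aligned}\tag{2.5}$$
The derivatives in the $y_\ell$ are deterministic. Define
$$A_{ir}=\frac{\lambda_i}{\lambda_r}\langle\nabla G_i,\nabla W_r\rangle-\delta_{ir},\qquad Q_i=\lambda_i^2|\nabla G_i|^2-\tau_i .$$
These variables are centred, since $\mathbb E\langle\nabla G_i,\nabla W_r\rangle=\mathbb E[W_iW_r]=\delta_{ir}$. By (2.5) and Lemma 5.3,
$$\|A_{ir}\|_2\le C\sqrt{\varepsilon_{k_i}\varepsilon_{k_r}},\qquad\|Q_i\|_2\le C\varepsilon_{k_i}.\tag{2.6}$$

Given $\mathcal F$, $A_{ir}$ is a sum of polynomials in at most three of the uniform points, of degree at most $2B\lambda_{i\vee r}$ in each. Here we use the identity $2\langle\nabla Q,\nabla Q'\rangle=\Delta(QQ')-Q\Delta Q'-Q'\Delta Q$. Thus $A_{ir}$ involves only eigenvalues of $-L$ bounded by $C\lambda_{i\vee r}^2$, and
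$$\mathbb E[|\nabla A_{ir}|^2\mid\mathcal F]\le C\lambda_{i\vee r}^2\,\mathbb E[A_{ir}^2\mid\mathcal F].\tag{2.7}$$
The same holds for $Q_i$, with $\lambda_i$ in place of $\lambda_{i\vee r}$.

Apply Proposition 5.1 conditionally on $\mathcal F$, to the test functions $\psi(\cdot+\mathbf V)\in\mathcal T_p$. Its hypotheses hold with $\Lambda$ depending only on $B$. Taking expectations and using (2.7), Jensen's inequality, (2.6) and (2.3), we obtain
$$\rho_p(\mathbf W+\mathbf V,Z+\mathbf V)\le C\Big(\sum_i\varepsilon_{k_i}^{1/2}\Big)^2\le C\varepsilon_J.\tag{2.8}$$

### 2.4 The remainder

Let $Z'$ be a centred Gaussian vector with the covariance of $\mathbf V$. Proposition 5.2, Lemma 5.4 and (2.3) give
$$\begin{aligned}
\rho_p(Z+\mathbf V,Z+Z')&\le C\varepsilon_J+C\Big(\sum_{i,r}D_{k_i}^{-1}\,\mathcal E_f(B^{k_r-2})^2\Big)^{1/2}\\
&\le C\varepsilon_J+C\kappa_J(f)D_{j_-}^{-1/2}.
\end{aligned}\tag{2.9}$$
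The last step uses that $\mathcal E_f$ is nonincreasing and that each $k_r$ is within distance 1 of $J$.

Since $\mathbf W$ and $\mathbf V$ are uncorrelated, (2.4) shows that $\Theta(Z+Z')$ has the law of $Z_J$. Applying $\Theta$ does not increase $d_{TV}$, and it multiplies $d_W$ by at most $\sqrt3$. As $p\le9d$, the theorem follows from (2.8) and (2.9). ∎

## 3. Proof of Theorem 1.2

Only the lower bound remains to be proved. We use the model of Section 2.1 with $m=M=1$, so that $V=0$. Fix $j\ge j_0$ and put $F=\widetilde U_j$. We shall find a Schwartz function $\psi$, taken from a fixed pair depending only on $q,B,b$, such that
$$|\mathbb E\psi(F)-\mathbb E\psi(Z)|\ge c\min(1,\varepsilon_j).\tag{3.1}$$
Since $\max(\varepsilon_{j_-},\varepsilon_{j_+})\ge\varepsilon_J/2$, this gives all the stated lower bounds. It also shows that $\varepsilon_J\to0$ is necessary for convergence in law.

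By (2.1) and (1.2), $s_j^2:=\operatorname{Var}U_j$ is of order $n^2D_j$. Hence (1.3) gives $\mathbb E|F|\le CnD_j^{-1/2}$. Choose $C_0$ so that $\mathbb E|F|\le1/10$ whenever $\varepsilon_j>C_0$. In that case
$$\mathbb Ee^{-F^2/2}\ge 9/10,\qquad\mathbb Ee^{-Z^2/2}=2^{-1/2},$$
and (3.1) follows.

Assume now that $\varepsilon_j\le C_0$. In the expansion of $\mathbb EU_j^3$, every term in which some point occurs only once vanishes. The remaining terms are triple edges and triangles. By Lemma 5.5 and (1.2),
$$\mathbb EF^3=s_j^{-3}\Big(4n_2\iint K_j(x,y)^3\mu(dx)\mu(dy)+8n_3\sum_\ell b_j^6(\ell)d_\ell\Big)\ge2c_1\varepsilon_j\tag{3.2}$$
for a constant $c_1>0$.

Put $T=\langle\nabla(-L^{-1}F),\nabla F\rangle$. The multiplier $K_j/s_j$ is admissible. Integration by parts, (2.5) and Lemma 5.3 therefore give, for smooth $\phi$,
$$\mathbb E[F\phi(F)]=\mathbb E[T\phi'(F)],\qquad\mathbb ET=1,\qquad\|T-1\|_2\le C\varepsilon_j .$$
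The choice $\phi(x)=x^2$ and (3.2) yield $\mathbb E[F(T-1)]\ge c_1\varepsilon_j$. The choice $\phi(x)=x^3$ and the Cauchy–Schwarz inequality yield $\mathbb EF^4\le9\,\mathbb ET^2\le C$.

Take an even $\phi\in C_c^\infty(\mathbb R)$ with $\phi'(x)=x\zeta(x/R)$, where $0\le\zeta\le1$ is an even cutoff equal to 1 on $[-1,1]$. Put $\psi(x)=x\phi(x)-\phi'(x)$. Then $\mathbb E\psi(Z)=0$, while
$$\mathbb E\psi(F)=\mathbb E[(T-1)\phi'(F)]\ge c_1\varepsilon_j-\|T-1\|_2\,\|F\mathbf 1_{\{|F|>R\}}\|_2\ge\Big(c_1-\frac CR\Big)\varepsilon_j .$$
A large fixed $R$ gives (3.1). This completes the proof of Theorem 1.2, and also of Theorem 1.4. ∎

## 4. Proof of Theorem 1.3

We make $f$ oscillate at a different high frequency on each of $d-1$ small caps. The high levels then carry information about the numbers of points in these caps, which also enter $U_j$.

If $d\le cD_j$, there are $d-1$ disjoint caps of radius $B^{-j-1}/4$. By Bernstein's inequality, $K_j(x,y)\ge K_j(x,x)/2\ge cD_j$ when $x$ and $y$ lie in the same cap. Choose a smooth function $0\le\phi_r\le1$ supported in the $r$-th cap, with $\|\phi_r\|_2^2\ge c/D_j$. Let $\vartheta_r$ be the distance from a point orthogonal to the centre of that cap. It is smooth on the cap, with $|\nabla\vartheta_r|=1$.

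Let $\Pi$ be the orthogonal projection onto the polynomials of degree at most $B^{j+1}$. For a large integer $t$, put
$$j_r=t+2r,\qquad\varphi_r=\phi_r\cos(B^{j_r}\vartheta_r),\qquad f=1+\tfrac14\sum_{r=1}^{d-1}(\varphi_r-\Pi\varphi_r),$$
and take $J=\{j,j_1,\dots,j_{d-1}\}$. As $t\to\infty$, $\Pi\varphi_r\to0$ uniformly by the Riemann–Lebesgue lemma. So $f$ is eventually a density with values in $[\frac12,\frac32]$, and $K_j*f=0$.

Differentiation gives $\|(\Delta+B^{2j_r})\varphi_r\|_2=O(B^{j_r})$ as $t\to\infty$. The spectral mass of $\varphi_r$ therefore concentrates where $\ell/B^{j_r}$ is close to 1, and $K_{j_s}*\varphi_r=\delta_{rs}\varphi_r+o(1)$ in $L^2(\mu)$.

Let $g_r$ be $K_{j_r}*f$, normalized in $L^2(f\mu)$. Then $g_r=\sqrt2\,\varphi_r/\|\phi_r\|_2+o(1)$. Hence the $g_r$ are asymptotically orthonormal, and $fg_r$ converges weakly in $L^2(\mu)$ to $\sqrt2\,\phi_r^2/(8\|\phi_r\|_2)$. Consequently,
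$$\langle K_j*(fg_r),fg_r\rangle_{L^2(\mu)}\longrightarrow\frac{\langle K_j*\phi_r^2,\phi_r^2\rangle_{L^2(\mu)}}{32\|\phi_r\|_2^2}\ge cD_j\|\phi_r\|_2^2\ge c .$$
Let $\mathsf A$ and $\mathsf A'$ be the operators on $L^2(f\mu)$ with kernels
$$\frac{K_j}{\sqrt2\,\|K_j\|_{L^2(f\mu\otimes f\mu)}}\qquad\text{and}\qquad\frac1{2\sqrt{d-1}}\sum_rg_r\otimes g_r .$$
Fix $t$ large. Both operators then have Hilbert–Schmidt norm at most 1, and
$$\|\mathsf A\|_{op}\le CD_j^{-1/2},\qquad\varrho:=\operatorname{tr}(\mathsf A\mathsf A')\ge c\sqrt{d/D_j}.$$

Now let $n\to\infty$. All kernels have finite rank. The statistic $U_j$ has no linear term, while each $U_{j_r}$ is dominated by its linear term. By the multivariate central limit theorem and the law of large numbers, $\widetilde U_J$ converges in law to
$$\big(I_2(\mathsf A),I_1(g_1),\dots,I_1(g_{d-1})\big),$$
where $I_1,I_2$ are Gaussian Wiener–Itô integrals over $L^2(f\mu)$. Moreover $\operatorname{Cov}(\widetilde U_j,\widetilde U_{j_r})=O(n^{-1/2})$. So $Z_J$ converges to a Gaussian vector whose first coordinate is independent of the others.

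Put $F=I_2(\mathsf A)$ and $F'=I_2(\mathsf A')$. The latter is a function of the $I_1(g_r)$. For $0<s\le1/8$, the formula
$$\log\mathbb Ee^{\mathrm isI_2(\mathsf C)}=\sum_{l\ge2}\frac{(2\mathrm is)^l}{2l}\operatorname{tr}\mathsf C^l$$
applies to $\mathsf C=\mathsf A$, $\mathsf A'$ and $\mathsf A+\mathsf A'$. A word of length at least three in $\mathsf A,\mathsf A'$ which contains $\mathsf A$ has trace of modulus at most $\|\mathsf A\|_{op}$. Hence
$$\frac{\mathbb Ee^{\mathrm is(F+F')}}{\mathbb Ee^{\mathrm isF}\,\mathbb Ee^{\mathrm isF'}}=\exp\big(-2s^2\varrho+O(s^3D_j^{-1/2})\big).$$
For a small constant $s$, this gives
$$\big|\mathbb Ee^{\mathrm is(F+F')}-\mathbb Ee^{\mathrm isF}\,\mathbb Ee^{\mathrm isF'}\big|\ge c\varrho .$$
The same expression, computed under the limit law of $Z_J$, vanishes. Its values under two laws differ by at most six times their total variation distance. Since $d_{TV}$ is lower semicontinuous under weak convergence, the theorem follows. ∎

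## 5. Auxiliary results

### 5.1 Moment bounds

We keep the notation $\xi_a$, $\pi$, $\nu=N\pi$, and write $\|\cdot\|_\nu$ for $L^2$ norms with respect to powers of $\nu$. An *array with kernels $(\alpha,\beta)$* is a family
$$Y_a=\alpha(\xi_a)+\sum_{a'\ne a}\beta(\xi_a,\xi_{a'}),\qquad1\le a\le N,$$
where $\alpha,\beta$ are bounded, take values in a Euclidean space, and $\int\beta(\xi,\cdot)\,d\nu=0$ for every $\xi$. We also regard $\beta$ as an integral operator on $L^2(\nu)$, with adjoint $\beta^*$. Put
$$\|Y\|=\|\alpha\|_\nu+\|\beta\|_\nu,$$
$$[Y]=\|\alpha\|_\infty+\|\beta\|_\infty+\|\beta\|_{op}+\sup_\xi\|\beta(\xi,\cdot)\|_\nu+\sup_\zeta\|\beta(\cdot,\zeta)\|_\nu .$$
The following is a contraction estimate of the kind used in [11].

**Lemma 5.1.** *For arrays $Y,Y'$ with kernels $(\alpha,\beta)$ and $(\alpha',\beta')$,*
$$\operatorname{Var}\sum_a\langle Y_a,Y'_a\rangle\le C\big([Y][Y']\|Y\|\|Y'\|+\|\beta^*\alpha'\|_\nu^2+\|\beta'^*\alpha\|_\nu^2\big).$$
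*For a real array, $\sum_a\mathbb E|Y_a|^3\le C[Y]\|Y\|^2$.*

*Proof.* Let $\Phi$ be a kernel in $r\le3$ variables. For $S\subset\{1,\dots,r\}$, let $\Phi_S$ be obtained by integrating the variables outside $S$ against $\nu$. Then
$$\operatorname{Var}\sum_{a_1,\dots,a_r\text{ distinct}}\Phi(\xi_{a_1},\dots,\xi_{a_r})\le C\sum_{S\ne\emptyset}\|\Phi_S\|_\nu^2 .$$
Indeed, summands with no common index are independent, and at most $CN^{2r-s}$ pairs of summands share $s\ge1$ indices. If the shared positions are $S$ and $S'$, conditioning on the shared variables bounds the covariance by $N^{s-2r}\|\Phi_S\|_\nu\|\Phi_{S'}\|_\nu$.

The variable $\sum_a\langle Y_a,Y'_a\rangle$ is a sum of five such statistics, with kernels
$$\langle\alpha(\xi),\alpha'(\xi)\rangle,\qquad\langle\alpha(\xi),\beta'(\xi,\zeta)\rangle,\qquad\langle\beta(\xi,\zeta),\alpha'(\xi)\rangle,$$
$$\langle\beta(\xi,\zeta),\beta'(\xi,\zeta)\rangle,\qquad\langle\beta(\xi,\zeta),\beta'(\xi,\zeta')\rangle .$$
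Each has norm at most $[Y]\|Y'\|$. By the Cauchy–Schwarz inequality, so do both partial integrals of the fourth. In the second, third and fifth, integration in $\zeta$ or $\zeta'$ gives zero. Integration in $\xi$ gives, respectively, $\beta'^*\alpha$, $\beta^*\alpha'$ and the kernel of $\beta^*\beta'$. The last has norm at most $\|\beta\|_{op}\|\beta'\|_\nu\le[Y]\|Y'\|$. By symmetry, $[Y]\|Y'\|$ can be replaced throughout by $[Y']\|Y\|$, and hence by the geometric mean of the two. This proves the first claim.

Rosenthal's inequality, conditionally on $\xi_a$, gives
$$\sum_a\mathbb E|Y_a|^3\le C\Big(\int|\alpha|^3d\nu+\iint|\beta|^3d\nu\,d\nu+\int\|\beta(\xi,\cdot)\|_\nu^3\,\nu(d\xi)\Big),$$
which implies the second. ∎

### 5.2 Gaussian approximations

Consider a finite product of spheres, with their uniform laws, and of real lines, with centred nondegenerate Gaussian laws. Let $L$ be the generator defined by $\mathbb E\langle\nabla F,\nabla G\rangle=-\mathbb E[F\,LG]$.

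**Proposition 5.1.** *Let $G_1,\dots,G_p$ be polynomials on this space, and let $W_i=-LG_i$. Let $\tau_i\in[0,\Lambda]$, and let $0<\lambda_1\le\dots\le\lambda_p$ satisfy $\sum_i\min(\lambda_i/\lambda_r,\lambda_r/\lambda_i)\le\Lambda$ for every $r$. Put*
$$A_{ir}=\frac{\lambda_i}{\lambda_r}\langle\nabla G_i,\nabla W_r\rangle-\delta_{ir},\qquad Q_i=\lambda_i^2|\nabla G_i|^2-\tau_i,$$
$$\mathfrak a=\sum_{i,r}\Big(\|A_{ir}\|_2+\frac{\|\nabla A_{ir}\|_2}{\lambda_{i\vee r}}\Big)+\sum_i\Big(\|Q_i\|_2+\frac{\|\nabla Q_i\|_2}{\lambda_i}\Big).$$
*Then $\rho_p(\mathbf W,Z)\le C_\Lambda\mathfrak a$, where $C_\Lambda$ depends only on $\Lambda$.*

*Proof.* We have $\mathbb EW_i^2=1+\mathbb EA_{ii}\le1+\mathfrak a$. Every $\psi\in\mathcal T_p$ satisfies $|\psi(x)-\psi(y)|\le1+p^{-1/2}|x-y|$. Hence $\rho_p(\mathbf W,Z)\le2+\sqrt{1+\mathfrak a}$, and we may assume $\mathfrak a\le1$.

*Step 1: nested cutoffs.* For $0\le l\le p$, define
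$$S_l=\sum_{i,r\le l}|A_{ir}|+\sum_{i\le l}|Q_i|,\qquad\chi_l=(1-2S_l)_+ .$$
Then $1=\chi_0\ge\chi_1\ge\dots\ge\chi_p$ and $\|1-\chi_p\|_2\le2\mathfrak a$.

Fix $l\ge1$ and put $v_i=\lambda_i\nabla G_i$. On $\{S_l<1\}$, let $H$ be the inverse of the matrix $(\delta_{ir}+A_{ir})_{i,r\le l}$. On $\{S_l\le\frac12\}$, the absolute row sums of $H$ are at most 2, and $|v_i|^2\le\Lambda+1$ for $i\le l$.

The functions $c_i=\chi_lH_{li}$, extended by zero, are locally Lipschitz. From $H-\mathrm{Id}=-AH$ and $\nabla H=-H(\nabla A)H$ we obtain, almost everywhere,
$$|c_i-\chi_l\delta_{il}|\le2\sum_{r\le l}|A_{lr}|,\qquad
\sum_{i\le l}|v_i||\nabla c_i|\le8\sqrt{\Lambda+1}\Big(\sum_{i,r\le l}|\nabla A_{ir}|+\sum_{i\le l}|\nabla Q_i|\Big).\tag{5.1}$$

*Step 2: integration by parts in the last coordinate.* Let $\phi$ be a smooth bounded function on $\mathbb R^l$ with bounded gradient, evaluated at $(W_1,\dots,W_l)$. The chain rule and the definition of $H$ give
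$$\sum_{i\le l}c_i\big\langle v_i,\nabla[\phi(W_1,\dots,W_l)]\big\rangle=\chi_l\lambda_l\,\partial_l\phi .$$
The $c_i$ are bounded and their gradients grow at most polynomially, so we may integrate by parts. This yields
$$\mathbb E[\chi_l(\partial_l\phi-W_l\phi)]=\mathbb E[\phi R_l],\tag{5.2}$$
where
$$R_l=\sum_{i\le l}\frac{\lambda_i}{\lambda_l}(c_i-\chi_l\delta_{il})W_i-\frac1{\lambda_l}\sum_{i\le l}\langle v_i,\nabla c_i\rangle .$$
By (5.1) and $\|W_i\|_2\le\sqrt2$,
$$\mathbb E|R_l|\le C_\Lambda\sum_r\|A_{lr}\|_2+\frac{C_\Lambda}{\lambda_l}\Big(\sum_{i,r\le l}\|\nabla A_{ir}\|_2+\sum_{i\le l}\|\nabla Q_i\|_2\Big).$$
Since $\sum_{l\ge r}\lambda_l^{-1}\le\Lambda/\lambda_r$, it follows that $\sum_l\mathbb E|R_l|\le C_\Lambda\mathfrak a$.

*Step 3: telescoping.* For $\psi\in\mathcal T_p$, let $\psi_l(x)=\mathbb E\psi(x_1,\dots,x_l,Z_{l+1},\dots,Z_p)$. The one-dimensional Stein equation $\partial_l\phi_l-x_l\phi_l=\psi_l-\psi_{l-1}$ has the solution
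$$\phi_l(x)=-\int_0^\infty e^{-t}\,\mathbb E\,\partial_l\psi_l\big(x_1,\dots,x_{l-1},e^{-t}x_l+\sqrt{1-e^{-2t}}\,Z_l\big)\,dt .$$
It is smooth with bounded gradient. If $\psi$ is $p^{-1/2}$-Lipschitz, then $|\phi_l|\le1$. If $\psi$ is $[0,1]$-valued, Gaussian integration by parts gives $|\phi_l|\le\sqrt{\pi/2}$.

With all functions evaluated at $\mathbf W$, summation by parts gives
$$\psi(\mathbf W)-\mathbb E\psi(Z)=\sum_{l=1}^p\chi_l(\psi_l-\psi_{l-1})+\sum_{l=1}^p(\chi_{l-1}-\chi_l)(\psi_p-\psi_{l-1}).$$
By (5.2), the expectation of the first sum has modulus at most $2\sum_l\mathbb E|R_l|$. The second sum has modulus at most $(1-\chi_p)(2+p^{-1/2}|\mathbf W|)$, whose expectation is at most $2(2+\sqrt2)\mathfrak a$. ∎

The next estimate uses the usual interpolation argument, as in [19].

**Proposition 5.2.** *Let $Y^1,\dots,Y^p$ be real arrays with kernels $(\alpha_i,\beta_i)$, where $\int\alpha_i\,d\nu=0$, $\beta_i$ is symmetric and $\|Y^i\|\le\Lambda$. Put $V_i=\sum_aY^i_a$, and let $Z'$ be a centred Gaussian vector with the covariance $\Sigma$ of $\mathbf V$. Then*
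$$\rho_p(Z+\mathbf V,Z+Z')\le C_\Lambda\Big\{\Big(\sum_i[Y^i]^{1/3}\Big)^3+\Big(\sum_{i,r}\|\beta_i^*\alpha_r\|_\nu^2\Big)^{1/2}\Big\}.$$

*Proof.* Let $\psi\in\mathcal T_p$ and $\phi(x)=\mathbb E\psi(x+Z)$. The Hermite expansion gives
$$\sum_{l\ge1}\frac{\|\nabla^l\phi(x)\|_{HS}^2}{l!}=\operatorname{Var}\psi(x+Z)\le1,$$
where the Gaussian Poincaré inequality is used in the Lipschitz case. Thus the second and third derivatives of $\phi$ are bounded in Hilbert–Schmidt norm by absolute constants.

Let $\widehat Y^i$ be the array with kernels $(\alpha_i,2\beta_i)$. Then $V_r-\widehat Y^r_a$ does not depend on $\xi_a$, while $Y^i_a$ has mean zero in $\xi_a$. In particular $T_{ir}=\sum_aY^i_a\widehat Y^r_a$ has mean $\Sigma_{ir}$.

Take $Z'$ independent of the $\xi_a$, and put $\mathbf V_t=\sqrt t\,\mathbf V+\sqrt{1-t}\,Z'$. For the same reason,
$$\mathbb E[V_i\,\partial_i\phi(\mathbf V_t)]=\sum_a\mathbb E\big[Y^i_a\big(\partial_i\phi(\mathbf V_t)-\partial_i\phi(\mathbf V_t-\sqrt t\,\widehat Y_a)\big)\big],$$
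where $\widehat Y_a=(\widehat Y_a^r)_{r\le p}$. Taylor's formula at $\mathbf V_t$ and Gaussian integration by parts in $Z'$ give
$$\Big|\frac d{dt}\mathbb E\phi(\mathbf V_t)\Big|\le\frac12\Big|\sum_{i,r}\mathbb E[(T_{ir}-\Sigma_{ir})\partial_{ir}\phi(\mathbf V_t)]\Big|+C\sum_{i,r,s}\sum_a\mathbb E|Y^i_a\widehat Y^r_a\widehat Y^s_a| .$$
The first term is at most $C(\sum_{i,r}\operatorname{Var}T_{ir})^{1/2}$. By Hölder's inequality and Lemma 5.1, the second is at most $C_\Lambda(\sum_i[Y^i]^{1/3})^3$. Bound the variances by Lemma 5.1, use $\sum_i[Y^i]\le(\sum_i[Y^i]^{1/3})^3$, and integrate over $t\in(0,1)$. ∎

### 5.3 Inequalities for needlet kernels

We write $x,x'$ for the positions of $\xi,\xi'$. To *centre* a kernel in a variable means to subtract its $\pi$-integral in that variable.

**Lemma 5.2.** *Let $h$ be admissible at level $k$, and let $H$ be either $h$ or $B^{-k}\nabla h$. Let $\omega,\omega'$ be functions of the labels, bounded by 2 and vanishing at $(0,0)$, and put*
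$$\Phi(\xi,\xi')=\omega(\xi)\omega'(\xi')H(x,x').$$
*Let $\beta$ be $\Phi$ centred in its second variable or in both. Let $\alpha$ be $\theta\int\Phi(\cdot,\xi')\nu(d\xi')$, with $|\theta|\le2$, possibly centred. Then the corresponding array satisfies*
$$\|Y\|\le C,\qquad[Y]\le C\varepsilon_k,\qquad\|\beta\|_{op}\le CD_k^{-1/2}.$$

*Proof.* With respect to $\mu$, we claim that
$$\|H\|_\infty\le\frac{C\sqrt{D_k}}n,\qquad\|H(x,\cdot)\|_2=\|H(\cdot,y)\|_2\le\frac Cn,$$
$$\|H\|_{op}+\|H*f\|_\infty\le\frac C{n\sqrt{D_k}},\qquad\|H*f\|_2\le Cn^{-3/2}.$$
For $H=h$, these follow from admissibility and $\sum_{\ell\le B^{k+1}}d_\ell\le CD_k$, together with (1.3) for the bound on $\|h*f\|_\infty$. For the gradient, the supremum bounds follow from Bernstein's inequality. The $L^2$ and operator bounds follow from $\|\nabla\varphi\|_2^2=\sum_\ell e_\ell\|P_\ell*\varphi\|_2^2$. The two section norms agree because $|H(x,y)|$ depends only on $\operatorname{dist}(x,y)$.

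On $\{I^0+I^1=1\}$, the image of $\nu$ on the sphere is $nf\mu\le Mn\mu$. Passing from $H$ and $\mu$ to $\Phi$ and $\nu$ therefore costs a factor $C\sqrt n$ for each variable integrated in an $L^2$ norm, and a factor $Cn$ in the operator norm. Since $H$ annihilates constants,
$$\int\Phi(\xi,\xi')\,\nu(d\xi')=n\,\omega(\xi)\,\omega'(0,1)\,(H*f)(x).$$
Each centring at most doubles the norms in question. The lemma follows, since $n^{-1/2}\le\varepsilon_k$. ∎

**Lemma 5.3.** *Let $h,h'$ be admissible at levels $k,k'$, and let $t,t'\in\{1,2\}$. Put*
$$Y_a=B^{-k}I^0_a\sum_{a'\ne a}(tI^0_{a'}+2I^1_{a'})\nabla h(X_a,X_{a'}),$$
*and define $Y'_a$ in the same way from $h',k',t'$. Then $\operatorname{Var}\sum_a\langle Y_a,Y'_a\rangle\le C\varepsilon_k\varepsilon_{k'}$.*

*Proof.* These are arrays of the form in Lemma 5.2, with $\theta=1-1/N$, with $\alpha$ not centred and with $\beta$ centred only in its second variable. By Lemma 5.1 and symmetry, it suffices to show that $\|\beta^*\alpha'\|_\nu\le C\sqrt{\varepsilon_k\varepsilon_{k'}}$.

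If $|k-k'|\le1$, this follows from $\|\beta^*\alpha'\|_\nu\le\|\beta\|_{op}\|\alpha'\|_\nu$. Suppose that $|k-k'|\ge2$. Then $\alpha'$ and $\beta(\cdot,\zeta)$ are $I^0$ times the gradients of two polynomials with disjoint spectra. On $\{I^0=1\}$ the position is uniform, so these gradients are orthogonal. Hence $\beta^*\alpha'=0$. ∎

The Hoeffding decomposition of $V(h)$ reads $V(h)=\sum_aY_a$. Here $\beta$ is $I^1(\xi)I^1(\xi')h(x,x')$ centred in both variables, and $\alpha$ is the centred version of $2(1-1/N)\,n\,I^1(\xi)(h*f)(x)$.

**Lemma 5.4.** *Let $h,h'$ be admissible at levels $k,k'$, and let $Y,Y'$ be the arrays of $V(h),V(h')$. Then $\|Y\|\le C$, $[Y]\le C\varepsilon_k$, and*
$$\|\beta^*\alpha'\|_\nu\le C\big(\sqrt{\varepsilon_k\varepsilon_{k'}}+D_k^{-1/2}\mathcal E_f(B^{k'-2})\big).$$

*Proof.* The first two bounds are contained in Lemma 5.2. If $B^{k+1}+B^{k'-2}>B^{k'-1}$, then $k'\le k+C$, and
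$$\|\beta^*\alpha'\|_\nu\le CD_k^{-1/2}\le C(D_kD_{k'})^{-1/4}\le C\sqrt{\varepsilon_k\varepsilon_{k'}} .$$

Otherwise, put $g=h'*f$ and $\mathcal E=\mathcal E_f(B^{k'-2})$. The function $g$ is orthogonal to all polynomials of degree at most $B^{k+1}+B^{k'-2}$. If $Q$ and $Q'$ have degrees at most $B^{k+1}$ and $B^{k'-2}$ respectively, then
$$\int Q\,(f-m)\,g\,d\mu=\int Q\,(f-Q')\,g\,d\mu .$$
Optimizing over $Q'$ bounds the modulus of the left side by $\mathcal E\|Q\|_2\|g\|_2$. In particular $\bar g=(n/N)\int(f-m)g\,d\mu$ satisfies $|\bar g|\le\mathcal E\|g\|_2$. Since $h$ only involves degrees at most $B^{k+1}$,
$$\big\|h*[(f-m)(g-\bar g)]\big\|_2\le\frac{C\,\mathcal E\|g\|_2}{n\sqrt{D_k}}\le\frac{C\,\mathcal E}{n^{5/2}\sqrt{D_k}} .$$
As $\alpha'$ is centred, $\beta^*\alpha'$ is the centred version of
$$\xi\mapsto2(1-1/N)\,n^2I^1(\xi)\,\big(h*[(f-m)(g-\bar g)]\big)(x).$$
Its norm in $L^2(\nu)$ is therefore at most $C\mathcal ED_k^{-1/2}$. ∎

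**Lemma 5.5.** *For $j\ge j_0$, $\iint K_j(x,y)^3\mu(dx)\mu(dy)\ge cD_j^2$.*

*Proof.* For $\operatorname{dist}(x,y)=\theta$, Laplace's formula for Gegenbauer polynomials reads
$$P_\ell(x,y)=d_\ell\int_{\mathbb S^{q-1}}(\cos\theta+\mathrm i\,\omega_1\sin\theta)^\ell\,d\omega,$$
where $d\omega$ is the uniform probability. Take $\theta=|z|/B^j$ with $z\in\mathbb R^q$ fixed. Passing to the limit in the Riemann sum, $D_j^{-1}K_j(x,y)$ converges to a positive multiple of $\widehat\Phi(z)$, the Fourier transform of $\Phi(u)=b^2(|u|)$ on $\mathbb R^q$.

By (1.3) and dominated convergence, $D_j^{-2}\iint K_j(x,y)^3\mu(dx)\mu(dy)$ converges to a positive multiple of $\int\widehat\Phi(z)^3dz$. The latter is a positive multiple of
$$\iint\Phi(u)\Phi(v)\Phi(u+v)\,du\,dv .$$
The integrand is continuous and nonnegative. Since $q\ge2$, there are $u,v$ with $|u|=|v|=|u+v|=1$, and there it equals 1. The limit is therefore positive. ∎
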